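\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{note}[theorem]{Note}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D(#1\,\Vert\,#2)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\title{Reaction networks which provably converge to fixed points\\ of the EM algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virinchi, Behera and Gopalkrishnan gave a reaction network for the EM algorithm on partially observed exponential families, and stated that its trajectories converge to stationary points of a relative entropy. We show that the network can diverge, and that it can stall at a nonstationary point from an open set of initial conditions. We then give three networks, with linearly many species and reactions, for which stronger conclusions hold. The first differs from the original only by catalysts. All its bounded trajectories converge to EM fixed points, including on the boundary. The second adds a generic prior. It always converges exponentially fast, almost always to a strict local minimum of the penalized objective. In the third the prior fades away. For every design matrix and every bounded set of data completions, the fitted distribution then converges to an EM fixed point of the original problem, even when the parameters must diverge.
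\end{abstract}

\section{Introduction}
The EM algorithm~\cite{DLR} fits a statistical model to data that are only partly observed. In its geometric form~\cite{CT,Amari} it lowers a relative entropy $\KL{x}{y(\theta)}$ by optimizing in turn over the completed data $x$ and the parameters $\theta$. Virinchi, Behera and Gopalkrishnan~\cite{VBG} found a reaction network whose mass-action kinetics performs both optimizations at once. Their main theorem (Theorem~12 in the arXiv version) asserts that $D$ decreases along every positive trajectory, that the trajectory converges, and that the limit is stationary in $x$, and also in $\theta$ if no parameter vanishes there. They add without proof that a generic trajectory finds a local minimum, and they ask whether convergence is exponentially fast.

The decrease of $D$ is correct. It does not imply convergence, and a limit need not be stationary. A small example shows what can go wrong.

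\begin{example}\label{ex:die}
A die has three faces with weights $y(\theta)=(\theta_1,2\theta_1,\theta_2)$, and we are told only that $x_1+x_2+x_3=3$. Here $\KL{x}{y(\theta)}$ is convex in $(x,\theta)$ and its minimum is $0$. One network produced by the scheme of~\cite{VBG} is
\begin{gather*}
X_1\to X_1+\theta_1,\qquad X_2\to X_2+\theta_1,\qquad X_3\to X_3+\theta_2,\qquad \theta_1\xrightarrow{3}0,\qquad \theta_2\to0,\\
X_3+\theta_1\to X_1+\theta_1,\qquad X_1+\theta_2\to X_3+\theta_2,\\
X_2+\theta_2\xrightarrow{1/2}X_3+\theta_2,\qquad X_3+\theta_1\to X_2+\theta_1,
\end{gather*}
where unmarked rate constants equal $1$. Mass passes between $X_1$ and $X_2$ only through $X_3$. From an open set of initial conditions, $X_3$ and $\theta_2$ die out before the ratio $x_1/x_2$ has adjusted, and the system freezes at a point that is not even stationary for $D$ (Proposition~\ref{prop:stall}).

Now add the catalysts $X_2+X_3+\theta_1+\theta_2$ to the first row of reactions, $X_2+\theta_2$ to the second row, and $X_3+\theta_1$ to the third. We will see that every positive trajectory of the new network converges to a global minimum.
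\end{example}

The catalysts make all reactions slow down together, so that none can be switched off ahead of the others. We call this \emph{synchronization}. It leads to three theorems.

Theorem~\ref{thm:sync} concerns the synchronized network, which keeps the species, rate constants, number of reactions and Lyapunov function of~\cite{VBG}. Every trajectory either tends to infinity or has finite length. In the second case the limit is a fixed point of EM, whether or not some species die out. If the set of completions $x$ is bounded, a suitable parametrization of the model rules out the first case. No genericity or identifiability is assumed.

Theorem~\ref{thm:prior} adds a generic prior, which may be arbitrarily weak. Every trajectory then converges exponentially fast, with a time constant independent of the initial point, and almost every trajectory reaches a strict local minimum of the penalized objective.

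Theorem~\ref{thm:fade} lets two extra species remove the prior slowly. For every design matrix, if the set of completions is bounded, both $x(t)$ and $y(\theta(t))$ converge to an EM fixed point of the unpenalized problem. For almost every initial point this is a limit of strict local minima of the penalized problems. When the reactions among the $X$ species have no critical siphons, as was intended in~\cite{VBG}, this theorem needs no synchronization.

\section{Preliminaries}
\textbf{Notation:} We write $x^u=\prod_jx_j^{u_j}$, apply $\log$ coordinatewise, and denote the positive and negative parts of a vector by $u^+$ and $u^-$. The letter $C$ denotes a positive constant that may depend on the data and the trajectory, and may change between occurrences.

\subsection{Information Geometry}
For $x,y\in\R^n_{\ge0}$ let $\KL{x}{y}=\sum_j\big(x_j\log(x_j/y_j)-x_j+y_j\big)\in[0,\infty]$. This function is convex and lower semicontinuous. It is finite iff $\supp x\subseteq\supp y$, and $\KL{x}{\cdot}$ is continuous wherever it is finite.

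A problem is specified by the following data.
\begin{itemize}
\item A design matrix $A\in\mathbb Z_{\ge0}^{m\times n}$ with columns $a_1,\dots,a_n$, and $c\in\R^n_{>0}$. These define $y(\theta)=(c_j\theta^{a_j})_j$ and the model $\M=y(\R^m_{>0})$.
\item An integer matrix $\SM$ with $n$ columns, and $x_0\in\R^n_{>0}$. These define the set of completions $H=\{x\in\R^n_{\ge0}\mid\SM x=\SM x_0\}$. It is bounded, for instance, when the total count is observed.
\end{itemize}
Fix a basis $\B=\{b_1,\dots,b_r\}$ of $\ker\SM\cap\mathbb Z^n$, and write $x=x_0+\sum_l\zeta_lb_l$. The positive states $z=(x,\theta)$ form the set $\Omega=(H\cap\R^n_{>0})\times\R^m_{>0}$. We regard it as an open subset of $\R^{r+m}$ through the coordinates $(\zeta,\theta)$. On $\Omega$ put
\[
y=y(\theta),\qquad F(z)=\KL{x}{y},\qquad\mu=\log x-\log y,\qquad\xi_l=b_l\cdot\mu .
\]
Each $e^{\xi_l}$ is a constant times a Laurent monomial in $x$ and $\theta$. Direct calculation gives
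\begin{equation}\label{eq:F}
\frac{\partial F}{\partial\zeta_l}=\xi_l,\qquad\theta_i\frac{\partial F}{\partial\theta_i}=-\big(A(x-y)\big)_i,\qquad F=x_0\cdot\mu+\zeta\cdot\xi+\sum_j(y_j-x_j).
\end{equation}

\begin{definition}
A pair $(\hat x,\hat y)\in H\times\overline\M$ with $\KL{\hat x}{\hat y}<\infty$ is an \textbf{EM fixed point} iff $\hat x$ minimizes $\KL{\cdot}{\hat y}$ over $H$ and $\hat y$ minimizes $\KL{\hat x}{\cdot}$ over $\overline\M$. In other words, $\hat x$ is the E-projection of $\hat y$, and $\hat y$ is the M-projection of $\hat x$.
\end{definition}

\begin{lemma}\label{lem:limit}
Let $z_k\in\Omega$ be such that $F(z_k)$ is bounded, $\xi(z_k)\to0$, and $(x_k,y_k)\to(\hat x,\hat y)$ with $A\hat x=A\hat y$. Then $(\hat x,\hat y)$ is an EM fixed point.
\end{lemma}
\begin{proof}
Lower semicontinuity gives $\KL{\hat x}{\hat y}\le\liminf F(z_k)<\infty$. Let $x\in H$ have coordinates $\zeta$ and satisfy $\KL{x}{\hat y}<\infty$. By convexity, $\KL{x}{y_k}\ge F(z_k)+\xi(z_k)\cdot(\zeta-\zeta_k)$. In the limit, $\KL{x}{\hat y}\ge\KL{\hat x}{\hat y}$.

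Next let $y\in\M$ and $J=\supp\hat y$. The vectors $\log y_k-\log y$ lie in the row space of $A$, and their restrictions to $J$ converge. So there is $u$ with $\log(\hat y_j/y_j)=u\cdot a_j$ for all $j\in J$. Since $\supp\hat x\subseteq J$,
\[
\KL{\hat x}{y}-\KL{\hat x}{\hat y}=\KL{\hat y}{y}+u\cdot A(\hat x-\hat y)\ge0 .
\]
This extends by continuity to every $y\in\overline\M$ with $\KL{\hat x}{y}<\infty$.
\end{proof}
In particular, a state in $\Omega$ gives an EM fixed point iff it is a critical point of $F$.

\begin{lemma}\label{lem:interior}
If $x$, $\log\theta$ and $\xi$ are bounded on a subset of $\Omega$, then so is $\log x$.
\end{lemma}
\begin{proof}
Both $\log y$ and $F$ are bounded there, so $x_0\cdot\log x$ is bounded by~\eqref{eq:F}. Each $\log x_j$ is bounded above and $x_0>0$, so each is also bounded below.
\end{proof}

Call $A$ \textbf{complete} iff $\im A\cap\R^m_{\ge0}=A\R^n_{\ge0}$. This holds, for example, if every unit vector has a positive multiple among the columns.

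\begin{note}\label{note:complete}
Every model has a complete design matrix. The cone $A\R^n_{\ge0}$ is rational and polyhedral, so it equals $\{v\in\im A\mid Nv\ge0\}$ for an integer matrix $N$. Append the rows of $NA$ to $A$. The new matrix is nonnegative and complete, and it has the same row space, hence the same model. This is the known way to parametrize the boundary of a toric model~\cite{GMS,RKA}.
\end{note}

\subsection{Reaction Network Theory}
We identify a nonnegative integer vector with a complex, that is, a formal sum of species. Under mass-action kinetics, a reaction $p\to p'$ with rate constant $\kappa$ contributes $\kappa z^p(p'-p)$ to the derivative of the concentration vector $z$. Adding a complex $q$ to both sides, as a \textbf{catalyst}, multiplies this contribution by $z^q$.

Vectors of length $n$ will denote complexes in $X_1,\dots,X_n$, and vectors of length $m$ complexes in $\theta_1,\dots,\theta_m$. Put $\kappa_l=c^{b_l}$. The network $\operatorname{EM}(A,\B)$ of~\cite{VBG}, with the explicit rates and catalysts proposed there, is
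\begin{gather}
X_j\xrightarrow{1}X_j+a_j,\qquad a_j\xrightarrow{c_j}0\qquad(1\le j\le n),\label{eq:Mstep}\\
b_l^-+(Ab_l)^+\xrightarrow{\kappa_l}b_l^++(Ab_l)^+,\qquad b_l^++(Ab_l)^-\xrightarrow{1}b_l^-+(Ab_l)^-\qquad(1\le l\le r).\label{eq:Estep}
\end{gather}
Let $\Gamma_l=b_l^-+(Ab_l)^+$ be the first reactant complex in~\eqref{eq:Estep}, and let $\rho_l=x^{b_l^-}\theta^{(Ab_l)^+}$ be its monomial. The kinetics on $\Omega$ is
\begin{equation}\label{eq:old}
\dot\zeta_l=\rho_l\,\kappa_l(1-e^{\xi_l}),\qquad\dot\theta=A(x-y).
\end{equation}

Let $R_\B$ be the network $\{b_l^+\rightleftharpoons b_l^-\}$ on the $X$ species. A nonempty set of species is a \textbf{siphon} of $R_\B$ iff every reaction that produces one of its members has one of its members as a reactant. A siphon is \textbf{critical} iff it is the zero set of a nonnegative vector that differs from some positive vector by an element of $\ker\SM$~\cite{ADS,VBG}.

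\subsection{Tame Functions}
We use three known facts.
\begin{enumerate}
\item[(T1)] A semialgebraic function of $\eps\in(0,\eps_0)$ has a convergent Puiseux expansion at $0$. If it is positive, it therefore lies between $\eps^K$ and $\eps^{-K}$ for some $K$ and all small $\eps$. A semialgebraic family of finite sets indexed by $\eps$ is, for small $\eps$, a disjoint union of graphs of finitely many smooth semialgebraic maps~\cite{BCR}.
\item[(T2)] Let $\R_{\rm an}^{\R}$ be the o-minimal structure generated by the semialgebraic sets, the analytic functions restricted to compact boxes, and the real powers~\cite{Miller}. Let $g$ be a positive $C^1$ function on a bounded open set, definable in $\R_{\rm an}^{\R}$. Then there is $\gamma\in(\frac12,1)$ such that $g^\gamma\le C|\nabla g|$ wherever $g$ is small enough. Indeed, \cite[Theorem~1]{Kurdyka} gives a positive increasing definable function $\psi$ with $\psi'(g)|\nabla g|\ge1$ for small $g$. By~\cite{Miller}, $\psi'$ is asymptotic at $0$ to a multiple of a power, and this power must be integrable.
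\item[(T3)] Consider a $C^1$ self-map of an open set whose differential is everywhere invertible. The points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set~\cite{LPP}.
\end{enumerate}

\section{Main}
\subsection{The original network can stall or escape}
The first proposition contradicts part~4 of~\cite[Theorem~12]{VBG}, and also the claim about generic trajectories. The second contradicts part~2.

\begin{proposition}\label{prop:stall}
In Example~\ref{ex:die}, start the original network in $\Omega$ with $x_1<\frac14$, $|\theta_1-1|<\frac1{20}$ and $x_3+\frac95\theta_2<\frac1{200}$. Then $x\to(a,3-a,0)$ and $y\to(1,2,0)$ for some $a\in(0,\frac12)$. The derivative of $D$ at the limit in the direction $(1,-1,0)\in\ker\SM$ is $\log\frac{2a}{3-a}\ne0$.
\end{proposition}
\begin{proof}
The network is $\operatorname{EM}(A,\B)$ for $b_1=(1,0,-1)$ and $b_2=(0,-1,1)$. Its equations include
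\[
\dot x_1=\theta_1x_3-\theta_2x_1,\quad\dot x_3=\theta_2(x_1+\tfrac12x_2)-2\theta_1x_3,\quad\dot\theta_1=3(1-\theta_1)-x_3,\quad\dot\theta_2=x_3-\theta_2 .
\]
Put $L=x_3+\frac95\theta_2$. As long as $x_1\le\frac12$ and $|\theta_1-1|\le\frac1{20}$, we have $x_1+\frac12x_2\le\frac74$, and hence
\[
\dot L\le-\tfrac1{20}\theta_2-\tfrac1{10}x_3\le-L/36,\qquad\dot x_1\le\tfrac{21}{20}L .
\]
So $x_1<\frac14+\frac{21}{20}\cdot\frac{36}{200}<0.44$. Also $x_3<\frac1{200}$, so $\dot\theta_1$ points inward at $\theta_1=1\pm\frac1{20}$. Both conditions therefore hold forever. It follows that $L\to0$ exponentially, $\theta_1\to1$, and $\dot x_1$ is integrable. The limit $a$ of $x_1$ is positive because $\dot x_1\ge-\theta_2x_1$ and $\theta_2$ is integrable.
\end{proof}

\begin{proposition}\label{prop:escape}
Let $y(\theta)=(\theta_1\theta_2,\theta_2,1)$ and $H=\{x\ge0\mid x_1=1,\ x_2+x_3=\frac12\}$, with $b_1=(0,1,-1)$. No trajectory of $\operatorname{EM}(A,\B)$ with $x(0)\in H$ converges. The only EM fixed point is $\hat x=(1,0,\frac12)$, $\hat y=(1,0,1)$, and $\hat y\notin y(\R^2_{\ge0})$.
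\end{proposition}
\begin{proof}
The equations are $\dot x_2=\theta_2x_3-x_2$, $\dot\theta_1=1-\theta_1\theta_2$ and $\dot\theta_2=\dot\theta_1+x_2-\theta_2$. An equilibrium would have $x_2=\theta_2>0$ and so $x_3=1$, which is impossible in $H$. At an EM fixed point, the M-projection gives $\hat y=(1,\hat x_2,1)$ and the E-projection gives $\hat x_2=\hat y_2/(2+2\hat y_2)$. Hence $\hat x_2=0$.
\end{proof}
Thus no scheme with correct limits can make $\theta$ converge for every design matrix. One must either choose the design matrix well, or ask for convergence of $y(\theta)$. We do each in turn.

\subsection{Synchronized networks compute EM fixed points}
\textbf{Synchronized EM Scheme:} Choose a complex $\Gamma$ with $\Gamma\ge\Gamma_l$ for all $l$, for instance their coordinatewise maximum. Modify $\operatorname{EM}(A,\B)$ as follows.
\begin{enumerate}
\item Add the catalyst $\Gamma$ to every reaction in~\eqref{eq:Mstep}.
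\item Add the catalyst $\Gamma-\Gamma_l$ to both reactions of the $l$th pair in~\eqref{eq:Estep}.
\end{enumerate}
Let $\rho$ be the monomial of $\Gamma$. Every equation in~\eqref{eq:old} now carries the same factor $\rho$. We introduce the \textbf{internal time} $\tau=\int_0^t\rho\,dt$, and denote $d/d\tau$ by a prime.

The later schemes have one more term, so we include it now. Fix $\alpha\in\R^m_{>0}$ and consider the system $z'=f(z,\eps)$ given by
\begin{equation}\label{eq:f}
\zeta_l'=\kappa_l(1-e^{\xi_l}),\qquad\theta'=A(x-y)+\eps(\alpha-\theta),
\end{equation}
where $\eps=\eps(\tau)\ge0$ is smooth and nonincreasing. The synchronized scheme is the case $\eps=0$. Put $P(\theta)=\KL{\alpha}{\theta}$ and $G(z,\eps)=F(z)+\eps P(\theta)$. By~\eqref{eq:F}, $\theta_i'=-\theta_i\,\partial G/\partial\theta_i$. Along a solution, therefore,
\begin{equation}\label{eq:sigma}
G'=-\sigma+\eps'P\le-\sigma,\qquad\text{where}\quad\sigma=\sum_l\kappa_l\,\xi_l(e^{\xi_l}-1)+\sum_i\frac{(\theta_i')^2}{\theta_i}.
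\end{equation}
Since $G\ge0$, the dissipation $\sigma$ is integrable. The function $\phi(s)=s(e^s-1)$ satisfies $|e^s-1|\le2\sqrt{\phi(s)}+\phi(s)$ and $\phi(s)\ge\frac12\min(1,s^2)$. Hence
\begin{equation}\label{eq:speed}
|\zeta'|\le C(\sqrt\sigma+\sigma),\qquad|\theta_i'|\le\sqrt{\theta_i\sigma},\qquad\min(1,|\xi|^2)\le C\sigma .
\end{equation}
The last inequality is what synchronization buys. It holds uniformly up to the boundary, whereas in~\eqref{eq:old} the factors $\rho_l$ can hide a large gradient.

The zeros of $f(\cdot,\eps)$ in $\Omega$ are the critical points of $G(\cdot,\eps)$. At such a point, let $\Lambda$ be the Hessian of $G$ in $z$. Then
\begin{equation}\label{eq:jac}
\partial f/\partial z=-\Delta\Lambda,\qquad\Delta=\operatorname{diag}(\kappa_1,\dots,\kappa_r,\theta_1,\dots,\theta_m).
\end{equation}
This matrix is similar to $-\Delta^{1/2}\Lambda\Delta^{1/2}$, so its eigenvalues are real, with signs opposite to those of $\Lambda$.

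The field $f$ has poles on the boundary. We must check that the boundary is not reached in finite internal time, since the network would freeze there.

\begin{lemma}\label{lem:global}
Every solution of~\eqref{eq:f} that starts in $\Omega$ exists and stays in $\Omega$ for all $\tau\ge0$.
\end{lemma}
\begin{proof}
Consider a solution on a bounded interval $[0,\tau^*)$. By~\eqref{eq:speed} and the integrability of $\sigma$, both $x$ and $\sqrt\theta$ are bounded. The monomial $y_j$ is divisible by $\theta_i$ whenever $a_{ij}>0$, so $\theta_i'\ge-C\theta_i$. Thus $\log\theta$ is bounded, and so is $u=(\log y)'$. Now let $\Psi=\sum_l\kappa_l(e^{\xi_l}-\xi_l)$. Then
\[
\Psi'=-\sum_l\zeta_l'\,b_l\cdot\mu'=-x'\cdot\mu'=\sum_j\Big(x_j'u_j-\frac{(x_j')^2}{x_j}\Big)\le\frac14\sum_jx_ju_j^2\le C .
\]
So $\Psi$ is bounded, and therefore $\xi$ is bounded. By Lemma~\ref{lem:interior} the solution stays in a compact subset of $\Omega$, and it extends past $\tau^*$.
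\end{proof}
The mass-action trajectory is this solution, run in the time $t=\int_0^\tau d\tau/\rho$. If the solution is bounded, then so is $\rho$, and the trajectory exists for all $t\ge0$.

\begin{theorem}\label{thm:sync}
Let $z=(x,\theta)$ be a trajectory of the synchronized network that starts in $\Omega$.
\begin{enumerate}
\item $dF/dt\le0$, with equality iff $(x,y(\theta))$ is an EM fixed point.
\item Either $|z|\to\infty$, or the trajectory has finite length and converges to a point $\hat z=(\hat x,\hat\theta)$. If $H$ is bounded and $A$ is complete, it always converges.
\item If it converges, then $|z-\hat z|=O(\tau^{-\beta})$ for some $\beta>0$. If $\hat z\in\Omega$, this is $O(t^{-\beta})$.
\item If it converges, then $(\hat x,y(\hat\theta))$ is an EM fixed point, even when $\hat x$ or $\hat\theta$ has zero coordinates.
\item Suppose moreover that the columns of $\SM$ indexed by $\supp\hat x$ span its column space. Then there is $\hat\mu$ in the row space of $\SM$ with $\hat x_j=y_j(\hat\theta)e^{\hat\mu_j}$ for all $j$. The vector $g=\sum_j(1-e^{\hat\mu_j})\nabla y_j(\hat\theta)$ satisfies the Karush--Kuhn--Tucker conditions $g_i\ge0$ and $\hat\theta_ig_i=0$ for all $i$.
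\item The initial points whose trajectory converges to a point of $\Omega$ where the Hessian of $F$ has a negative eigenvalue form a null set.
\end{enumerate}
\end{theorem}
The hypothesis of part 5 holds automatically unless $\SM x_0$ lies in one of finitely many proper subspaces of the column space. It always holds in the classical missing-data problem, where $\SM$ sums $x$ over the blocks of a partition. In that case $g$ is the gradient of the negative Poisson log-likelihood of the observed counts.

\begin{proof}
(1) We have $dF/dt=-\rho\sigma$, and $\sigma$ vanishes exactly at the critical points of $F$.

(2) Suppose that $|z|$ does not tend to infinity. Choose $R$ such that $|z|<R-1$ at arbitrarily late times. Let $F_\infty$ be the limit of $F$, and put $E=F-F_\infty$. If $E$ reaches $0$, the trajectory is constant from then on, so assume $E>0$. We claim that for some $\gamma\in(\frac12,1)$,
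\begin{equation}\label{eq:loj}
E^{2\gamma}\le C\sigma\qquad\text{at all late times with }|z|<R .
\end{equation}
When $|\xi|\ge1$ this is immediate from~\eqref{eq:speed}. For the remaining times use the coordinates $(\zeta,w)$, where $w_i=\sqrt{\theta_i}$. In these coordinates, for $|\xi|<1$,
\[
|\nabla F|^2=|\xi|^2+4\sum_i(\theta_i')^2/\theta_i\le C\sigma .
\]
Let $\Pi=\prod_j(x_j/y_j)^{x_{0j}}$, so that $x_0\cdot\mu=\log\Pi$. By the last formula in~\eqref{eq:F}, there is $K$ such that $|\log\Pi|<K$ at all times with $|z|<R$ and $|\xi|<1$. Consider the bounded open set
\[
U=\{z\in\Omega\mid|z|<R,\ |\xi|<1,\ |\log\Pi|<K\}.
\]
On $U$ the same formula expresses $F$ through polynomials, $\log\Pi$ and the $\log e^{\xi_l}$. The arguments of these logarithms are products of real powers, and they stay in a compact subinterval of $(0,\infty)$. So $U$ and $F|_U$ are definable in $\R_{\rm an}^{\R}$, although the closure of $U$ may meet the boundary of $\Omega$. Applying (T2) to $F-F_\infty$ on $U\cap\{F>F_\infty\}$ proves~\eqref{eq:loj}.

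Since $E'=-\sigma$, inequalities~\eqref{eq:speed} and~\eqref{eq:loj} give, at late times with $|z|<R$,
\begin{equation}\label{eq:length}
|z'|\le C(\sqrt\sigma+\sigma)\le C\sigma E^{-\gamma}=-\frac{C}{1-\gamma}\,(E^{1-\gamma})' .
\end{equation}
Start from a time at which $|z|<R-1$ and $E$ is very small. By~\eqref{eq:length}, the distance travelled while $|z|<R$ is less than $1$. So the trajectory never leaves $\{|z|<R\}$, and it has finite length.

Now let $H$ be bounded and $A$ complete. Since $x$ and $F$ are bounded, so is $y$. Also $\theta\in\theta(0)+\im A$. Suppose that $|\theta|\to\infty$ along a sequence. Along a subsequence, $\theta/|\theta|$ tends to a nonzero $v\in\im A\cap\R^m_{\ge0}$, and $\theta_i\to\infty$ for all $i\in\supp v$. By completeness, $\supp v$ contains the support of some nonzero column $a_j$. Then $y_j\to\infty$, a contradiction.

(3) By~\eqref{eq:loj}, $E'\le-E^{2\gamma}/C$, so $E=O(\tau^{-1/(2\gamma-1)})$. By~\eqref{eq:length}, $|z-\hat z|\le CE^{1-\gamma}$. If $\hat z\in\Omega$, then $\tau/t\to\rho(\hat z)>0$.

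(4) The derivative $\theta'$ converges to $A(\hat x-y(\hat\theta))$, which must vanish because $\theta$ is bounded. By~\eqref{eq:speed}, for each $\delta>0$ the set of internal times with $|\xi|\ge\delta$ has finite measure. So $\xi\to0$ along a sequence of times tending to infinity, and Lemma~\ref{lem:limit} applies.

(5) The distance from $\mu$ to the row space of $\SM$ is at most $C|\xi|$. The coordinates of $\mu$ indexed by $\supp\hat x$ converge, and by hypothesis these coordinates determine a vector of the row space. Hence there is $\hat\mu$ in the row space such that $\mu\to\hat\mu$ whenever $\tau\to\infty$ and $\xi\to0$. This gives $\hat x_j=y_j(\hat\theta)e^{\hat\mu_j}$, and then $\hat\theta_ig_i=(A(y(\hat\theta)-\hat x))_i=0$. Finally,
\[
(\log\theta_i)'=\sum_j(e^{\mu_j}-1)\frac{\partial y_j}{\partial\theta_i}\ge-C .
\]
If $g_i<0$, this derivative exceeds $|g_i|/2$ outside a set of times of finite measure. Then $\theta_i\to\infty$, a contradiction.

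(6) By Lemma~\ref{lem:global}, the time-one map of~\eqref{eq:f} sends $\Omega$ into itself. Apply (T3) to this map, using~\eqref{eq:jac}.
\end{proof}

\begin{example}[contd.\ from Example~\ref{ex:die}]
Here $\Gamma_1=X_3+\theta_1$ and $\Gamma_2=X_2+\theta_2$, and the choice $\Gamma=\Gamma_1+\Gamma_2$ gives the catalysts listed in the introduction. The set $H$ is bounded and $A$ is complete, so every trajectory converges to an EM fixed point. At such a point the E-projection makes $\hat x$ proportional to $\hat y$, and the M-projection makes their sums equal. Hence $\hat x=\hat y$ and $D=0$.
\end{example}

\subsection{Networks with a prior find local minima exponentially fast}
\textbf{Prior Scheme:} Extend the synchronized network by a species $Z$, with concentration $\eps$, and by the reactions
\begin{equation}\label{eq:prior}
Z\xrightarrow{\alpha_i}Z+\theta_i,\qquad Z+\theta_i\xrightarrow{1}Z\qquad(1\le i\le m),
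\end{equation}
each with the catalyst $\Gamma$. The kinetics is~\eqref{eq:f} with $\eps$ constant. The penalty $\eps P$ corresponds to independent Gamma priors on the parameters.

Call $\alpha$ \textbf{regular} iff, for all but finitely many $\eps>0$, every critical point of $G(\cdot,\eps)$ in $\Omega$ is nondegenerate. For such $\eps$ the critical set is discrete and semialgebraic, hence finite.

\begin{lemma}\label{lem:sard}
For every problem, almost every $\alpha\in\R^m_{>0}$ is regular.
\end{lemma}
\begin{proof}
Fix $\eps>0$ and put $\Phi(z)=\theta-A(x-y)/\eps$. Then $\partial G/\partial\zeta_l=\xi_l$ and $\partial G/\partial\theta_i=\eps(\Phi_i-\alpha_i)/\theta_i$. The matrix $\partial\xi/\partial\zeta=(\sum_jb_{lj}b_{l'j}/x_j)_{l,l'}$ is positive definite, so $\{\xi=0\}$ is a manifold of dimension $m$. By Sard's theorem, almost every $\alpha$ is a regular value of the restriction of $\Phi$ to this manifold. For such $\alpha$ the differential of $(\xi,\Phi)$ is invertible at each critical point, and so is the Hessian.

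The pairs $(\alpha,\eps)$ that admit a degenerate critical point form a semialgebraic set, because the $e^{\xi_l}$, the map $\Phi$ and the Hessian are rational. By Fubini's theorem, for almost every $\alpha$ the bad values of $\eps$ form a null set. A null semialgebraic subset of the line is finite.
\end{proof}

\begin{theorem}\label{thm:prior}
Take any problem and any regular $\alpha$. For all but finitely many $\eps>0$ there is $T>0$ with the following property. Every trajectory of the prior scheme that starts in $\Omega$ converges to a critical point $\hat z\in\Omega$ of $G(\cdot,\eps)$, and $|z(t)-\hat z|=O(e^{-t/T})$. For almost every initial point, $\hat z$ is a strict local minimum.
\end{theorem}
\begin{proof}
Since $G$ decreases, $P$ and $F$ are bounded. Hence $\log\theta$, $y$ and $x$ are bounded. System~\eqref{eq:f} is also the prior-free system of an enlarged problem, with design matrix $(A\ \ I)$, constants $(c,\eps,\dots,\eps)$, completions $(x,\eps\alpha)$ and basis vectors $(b_l,0)$. The objective of that problem is $G$. So Theorem~\ref{thm:sync} gives convergence. The limit lies in $\Omega$ by Lemma~\ref{lem:interior}, applied along a sequence on which $\xi\to0$.

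By~\eqref{eq:jac} and nondegeneracy, the limit is a hyperbolic equilibrium of $\rho f$. The stable manifold theorem gives exponential convergence, at any rate below the smallest modulus of its eigenvalues. There are finitely many equilibria in $\Omega$, so one $T$ serves for all. The last claim follows from Theorem~\ref{thm:sync}(6).
\end{proof}

\subsection{Networks with a fading prior converge for every design matrix}
\textbf{Fading Prior Scheme:} Extend the prior scheme by a species $W$, with concentration $\eta$, and by the reactions
\begin{equation}\label{eq:fade}
2Z+W\xrightarrow{1}Z+W,\qquad2W\xrightarrow{1}W,
\end{equation}
each with the catalyst $\Gamma$. The network has $n+m+2$ species and at most $2(n+r+m+1)$ reactions. Since $\eta'=-\eta^2$ and $\eps'=-\eps^2\eta$, positive initial values give
\[
\eta=\frac1{\tau+\tau_0},\qquad\frac1\eps=\log(\tau+\tau_0)+\text{const}.
\]
Let $\alpha$ be regular. By (T1), for small $\eps$ the critical points of $G(\cdot,\eps)$ form finitely many disjoint smooth semialgebraic \textbf{branches} $z_1(\eps),\dots,z_N(\eps)$.

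\begin{theorem}\label{thm:fade}
Let $A$ be arbitrary, $H$ bounded and $\alpha$ regular. Start the fading prior scheme in $\Omega$, with $\eps(0),\eta(0)>0$. Then the trajectory exists for all $t\ge0$, the function $G$ is nonincreasing along it, and the following hold.
\begin{enumerate}
\item There is a branch $z_\nu$ such that $|z-z_\nu(\eps)|=O(\eps^M)$ for every $M$.
\item The pair $(x(t),y(\theta(t)))$ converges to an EM fixed point of the unpenalized problem, with error $O((\log t)^{-\beta})$ for some $\beta>0$.
\item Fix $\eps(0)$ and $\eta(0)$. For almost every $z(0)$, the point $z_\nu(\eps)$ is a strict local minimum of $G(\cdot,\eps)$ for all small $\eps$.
\end{enumerate}
If $R_\B$ has no critical siphons, the same holds for the network \eqref{eq:Mstep}, \eqref{eq:Estep}, \eqref{eq:prior}, \eqref{eq:fade} with no added catalysts.
\end{theorem}
\begin{proof}
All estimates below are for large $\tau$. The letter $K$ denotes a positive integer that may be increased from line to line. We call a quantity \emph{negligible} if it is $O(\eps^M)$ for every $M$. For example, $\tau^{-1/2}$ is negligible. Write $V(\tau)=G(z(\tau),\eps(\tau))$, so that $V'\le-\sigma$ by~\eqref{eq:sigma}.

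\emph{Step 1: estimates along the trajectory.} From $\eps P\le V(0)$ we get $\theta_i\le C/\eps$. It follows that $\theta_i'\ge\eps\alpha_i-\eps^{-K}\theta_i$, so $\theta_i$ increases whenever it is below $\alpha_i\eps^{K+1}$. This threshold decreases with time. Together with~\eqref{eq:speed}, this gives
\begin{equation}\label{eq:a}
\eps^K\le\theta_i\le\eps^{-K},\qquad|z'|\le\eps^{-K}(\sqrt\sigma+\sigma).
\end{equation}
We claim that for each integer $M$ there is $M'$ such that
\begin{equation}\label{eq:b}
|z-z_\nu(\eps)|\ge\eps^M\text{ for all }\nu\quad\Longrightarrow\quad\sigma\ge\eps^{M'}.
\end{equation}
If some $|\xi_l|>1$, this follows from~\eqref{eq:speed}. Otherwise $|f|^2\le C\eps^{-K}\sigma$, and $z$ lies in
\[
\mathcal K_\eps=\{z\in\Omega\mid\eps^K\le\theta_i\le\eps^{-K}\text{ for all }i,\ \ e^{-1}\le e^{\xi_l}\le e\text{ for all }l\}.
\]
These sets form a semialgebraic family, and each is compact by Lemma~\ref{lem:interior}. Consider the minimum of $|f(\cdot,\eps)|$ over the points of $\mathcal K_\eps$ at distance at least $\eps^M$ from all $z_\nu(\eps)$, and set it to $1$ if there are none. It is a positive semialgebraic function of $\eps$. Now (T1) proves~\eqref{eq:b}.

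\emph{Step 2: estimates along the branches.} By (T1), the concentrations along each branch lie between $\eps^K$ and $\eps^{-K}$, and $|dz_\nu/d\eps|\le\eps^{-K}$. Distinct branches are at least $\eps^K$ apart. Consequently, on a ball around $z_\nu(\eps)$ whose radius is a large power of $\eps$, the first two derivatives of $G$, $f$ and $y$ are bounded by a power of $1/\eps$.

Let $v_\nu(\eps)=G(z_\nu(\eps),\eps)$. Since $z_\nu(\eps)$ is critical, $dv_\nu/d\eps$ is the value of $P$ on the branch. The gradient of $P$ is rational, so $d^2v_\nu/d\eps^2$ is semialgebraic. Integrating its expansion twice gives
\begin{equation}\label{eq:v}
v_\nu(\eps)=(\text{a convergent Puiseux series})+(p_\nu+q_\nu\eps)\log\eps
\end{equation}
with constants $p_\nu,q_\nu$. So near $0$, each difference $v_\nu-v_{\nu'}$ either vanishes identically, or has constant sign and modulus at least $\eps^K$. In particular, the germs $v_\nu$ are totally ordered.

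\emph{Step 3: the dissipation becomes negligible.} Since $\int\sigma\le V(0)$, for each $k$ there is $\tau_k\in[k^2,(k+1)^2]$ with $\sigma(\tau_k)\le V(0)/(2k+1)$. Put $\eps_k=\eps(\tau_k)$ and $I_k=[\tau_k,\tau_{k+1}]$. Let $z_{\nu_k}(\eps_k)$ be a critical point nearest to $z(\tau_k)$. As $\sigma(\tau_k)$ is negligible, \eqref{eq:b} shows that the distance between these two points is negligible. On $I_k$ the value of $\eps$ varies by $O(1/k)$. By Step~2, the $z_\nu$ and $v_\nu$ therefore vary by negligible amounts on $I_k$, and
\[
0\le\int_{I_k}\sigma\le V(\tau_k)-V(\tau_{k+1})=v_{\nu_k}(\eps_k)-v_{\nu_{k+1}}(\eps_k)+\text{negligible}.
\]
It follows that $v_{\nu_{k+1}}\le v_{\nu_k}$ as germs for all large $k$. There are finitely many germs, so the sequence of germs is eventually constant. Hence $\int_{I_k}\sigma$ is negligible.

\emph{Step 4: proof of (1).} Take any $M$ so large that distinct branches are more than $5\eps^M$ apart. Suppose that during $I_k$ the trajectory crosses the shell
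\[
2\eps_k^M\le|z-z_{\nu_k}(\eps_k)|\le3\eps_k^M .
\]
Inside the shell, the hypothesis of~\eqref{eq:b} holds. With~\eqref{eq:a} this gives $|z'|\le\eps_k^{-M''}\sigma$ there, for some $M''$ independent of $k$. Crossing the shell thus requires $\int_{I_k}\sigma\ge\eps_k^{M+M''}$, which is false for large $k$. So the trajectory stays within $3\eps_k^M$ of $z_{\nu_k}(\eps_k)$ throughout $I_k$. This forces $\nu_{k+1}=\nu_k$ for all large $k$. Since $M$ was arbitrary, (1) follows.

\emph{Step 5: proof of (2).} By (1) and Step~2, the values of $x$, $y$ and $G$ on the trajectory differ negligibly from their values on the branch. Hence $v_\nu$ is bounded, and so are $x$, $F$ and $y$ on the branch. By (T1), $(x,y)$ converges along the branch to some $(\hat x,\hat y)$, with error $O(\eps^\beta)$.

Because $v_\nu$ is bounded, \eqref{eq:v} has no negative powers and $p_\nu=0$. So $\eps P=\eps\,dv_\nu/d\eps\to0$ on the branch, which implies $\eps\theta\to0$. On the branch we have $\xi=0$ and $A(x-y)=\eps(\theta-\alpha)\to0$. Lemma~\ref{lem:limit} now shows that $(\hat x,\hat y)$ is an EM fixed point. Finally, (1) and Step~2 give $\eps^K\le\rho\le\eps^{-K}$. Thus $t\to\infty$ and $\log t\sim\log\tau\sim1/\eps$.

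\emph{Step 6: proof of (3).} Fix a branch that does not consist of local minima. Its Hessian $\Lambda(\eps)$ is nondegenerate, and so has a negative eigenvalue for all small $\eps$. Let $\Delta(\eps)$ be as in~\eqref{eq:jac}. Fix $K$ such that $\Lambda$, $\Lambda^{-1}$, $d\Lambda/d\eps$ and $\Delta^{-1}$ have norm at most $\eps^{-K}$. We also require that $\partial f/\partial z$ be $\eps^{-K}$-Lipschitz within distance $\eps^K$ of the branch. Put $M=5K+1$.

Suppose that two solutions both stay within distance $\eps^M$ of the branch for all $\tau\ge T$. Their difference satisfies $\delta'=(-\Delta\Lambda+\Xi)\delta$, where $\|\Xi\|\le\eps^{M-K}$. Put $Q=\delta^\top\Lambda\delta$. If $T$ exceeds a threshold that depends only on the branch and on the function $\eps(\tau)$, then
\[
Q'\le\big(-2\eps^{3K}+2\eps^{M-2K}+|\eps'|\eps^{-K}\big)|\delta|^2\le-\eps^{3K}|\delta|^2\le-\eps^{4K}|Q| .
\]
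Since $\int\eps^{4K}d\tau=\infty$, a negative value $Q(T)$ would force $Q\to-\infty$. But $|Q|\le4\eps^{2M-K}\to0$. Hence $Q(T)\ge0$.

Let $\Sigma_T$ be the closed set of states at time $T$ whose solutions stay within $\eps^M$ of the branch from then on. Choose an eigenvector of $\Lambda(\eps(T))$ with negative eigenvalue. We have shown that $\Sigma_T$ meets each line parallel to it in at most one point. So $\Sigma_T$ is null by Fubini's theorem. Its preimage at time $0$ is also null, because the flow map is a diffeomorphism onto its image. By (1), every trajectory that follows this branch lies in $\Sigma_T$ at time $T$ for all large integers $T$. A countable union proves (3).

\emph{Step 7: the network without added catalysts.} Here $\tau=t$, and $f$ is the polynomial field obtained by adding $\eps(\alpha-\theta)$ to the equation for $\theta$ in~\eqref{eq:old}. Put $J_l^-=\kappa_l\rho_l$ and $J_l^+=\kappa_l\rho_le^{\xi_l}$. Then~\eqref{eq:sigma} holds with
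\[
\sigma=\sum_l(J_l^+-J_l^-)\log\frac{J_l^+}{J_l^-}+\sum_i\frac{(\theta_i')^2}{\theta_i}.
\]
Mass-action kinetics preserves positivity, and $\theta_i\le C/\eps$, so solutions exist for all time. The bounds on $\theta$ in~\eqref{eq:a} follow as before. The $l$th summand of $\sigma$ is at least $(J_l^+-J_l^-)^2/\max(J_l^+,J_l^-)$. Hence $|f|^2\le\eps^{-K}\sigma$, which completes~\eqref{eq:a}.

For~\eqref{eq:b}, use the compact sets $H\times[\eps^K,\eps^{-K}]^m$ in place of $\mathcal K_\eps$. We only need that $f$ has no zero there at which $x$ has a zero coordinate. At such a zero, no absent $X$ species is consumed, so none is produced. Since $\theta>0$, the absent species would form a siphon of $R_\B$. It would be critical because $x-x_0\in\ker\SM$, contrary to the hypothesis. Lastly, \eqref{eq:jac} holds with $\kappa_l$ replaced by $J_l^-$. Steps 2--6 now apply unchanged, with $\rho=1$.
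\end{proof}

\begin{example}
In Example~\ref{ex:die} and in Proposition~\ref{prop:escape}, the network $R_\B$ has no critical siphons. So the reactions~\eqref{eq:prior} and~\eqref{eq:fade} alone repair both original networks. In the first, $D\to0$ along every positive trajectory. In the second, $x\to(1,0,\frac12)$ and $y\to(1,0,1)$, while $\theta_1\to\infty$.
\end{example}

\section{Related work}
The reactions~\eqref{eq:Mstep} and~\eqref{eq:Estep}, and the fact that they decrease $F$, are due to Virinchi, Behera and Gopalkrishnan~\cite{VBG}. Gopalkrishnan~\cite{Gop} had earlier treated fully observed log-linear models. Henriksson, Am\'endola, Rodriguez and Yu~\cite{HARY} showed that in this earlier scheme a lattice basis need not exclude boundary steady states, and that a Markov basis does. Their systems are detailed balanced with fixed rates. The failure in Proposition~\ref{prop:stall} has a different cause: $R_\B$ has no critical siphons, and it is the loss of a catalyst that stops the computation. Our synchronized schemes work with any lattice basis.

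Singh, Wiuf, Behera and Gopalkrishnan~\cite{SWBG} built a network for the Baum--Welch algorithm. They proved that its positive equilibria are fixed points of the algorithm, and that its two halves converge when run separately. They also observed numerically that the coupled network can stop at a wrong boundary point. We know of no earlier valid proof that a coupled EM network converges in general.

The recent work on persistence and global attraction~\cite{OpenAI,Lv} settles the convergence of detailed balanced systems, and so of the E-projection for fixed positive $\theta$. It does not apply to the coupled network, whose species can die out, and we do not use it.

Several of our tools are classical. Deriving finite length from a gradient inequality goes back to \L{}ojasiewicz, and in the o-minimal setting to Kurdyka~\cite{Kurdyka}. Avoidance of strict saddles in autonomous systems is taken from~\cite{LPP}. Multiplying a vector field by a monomial is a standard way to make it kinetic in the sense of~\cite{HT} without changing its orbits. The fading prior is a barrier method, and our branches are analogues of the critical paths studied by Basu and Mohammad-Nezhad~\cite{BM}. What we add is a choice of reactions for which the estimates survive at the boundary, and a proof that the kinetics settles on one branch.

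\section{Discussion}
\subsection{Rate of convergence}
A time constant independent of the initial point was requested in~\cite{VBG}. Theorem~\ref{thm:prior} provides one for the penalized problem. The prefactor cannot be made locally uniform as well once there are two critical points. If it could, the limit would be a continuous function of the initial point, and hence constant on the connected set $\Omega$.

At a boundary limit, the rate in Theorem~\ref{thm:sync}(3) is measured in internal time, which may run much more slowly than $t$. One more species removes the difference. Choose $\Gamma$ so that it and each $\Gamma-\Gamma_l$ contain every $X_j$ and $\theta_i$. Then $h=\rho\,(\log\rho)'$ is a polynomial in $x$ and $\theta$. Let a new species with concentration $u>0$ catalyze every reaction and obey
\[
\dot u=u(1-u\rho)-u^2h .
\]
Every term is divisible by $u$, so this equation is realized by mass-action reactions~\cite{HT}. Now $d\tau/dt=u\rho$, and a direct calculation gives $\frac{d}{dt}(u\rho)=u\rho(1-u\rho)$. Thus $\tau\sim t$, and every convergent trajectory approaches its limit at a polynomial rate in real time. The price is that $u\to\infty$ when the limit is on the boundary.

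\subsection{Limits of the schemes}
Boundedness of $H$ cannot be dropped from Theorem~\ref{thm:fade}. For $y=(\theta,\theta)$ and $H=\{x\ge0\mid x_1-x_2=1\}$, an EM fixed point would need $x_1x_2=\theta^2$ and $x_1+x_2=2\theta$, so none exists.

Like EM itself, the schemes do not guarantee a global minimum, and a limit of local minima need not be a local minimum. Synchronization raises the order of the reactions. The completion in Note~\ref{note:complete} may add many parameter species. The fading prior avoids that cost, but our bound on its convergence is only logarithmic. We do not know whether $y(\theta(t))$ converges for every design matrix in the synchronized scheme without a prior, when $H$ is bounded.

\end{document}
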